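# Controllability in Probability of Uncertain Systems on Compact Manifolds Using Finite Sets of Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when an uncertain system whose finite samples can be steered exactly can itself be steered, with probability close to one, by a single open-loop control. The system is smooth and affine in $m$ unbounded controls, evolves on a compact connected manifold without boundary, and depends measurably on a parameter of any dimension. Suppose that every set of at most $m+1$ parameter values is exactly controllable when the drift is omitted. We prove that the system is then controllable in probability under every distribution, with one possible exception: two parameter values both have quotient systems with finite-dimensional Lie algebras, and they share a finite-dimensional simple factor. Outside this exception, the optimal values of sample average approximations converge to the true optimal value with no bound on the controls. The exception cannot occur on the circle or the two-sphere. For driftless systems on the two-sphere, controllability of pairs is necessary and sufficient. On the three-sphere we construct a bilinear system for which every finite sample is exactly controllable and every sample problem has value $0$, although the true value exceeds $1/2$.

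**Key words.** ensemble control, controllability, parameter uncertainty, sample average approximation

**AMS subject classifications.** Primary, 93B05; Secondary, 49M25, 58J50

## 1. Introduction

We consider the uncertain dynamical system

$$\dot x^u=f_0(x^u,\omega)+\sum_{j=1}^m u_j(t)f_j(x^u,\omega),\qquad x^u(0,\omega)=\iota(\omega),\tag{1.1}$$

where the *scenario* $\omega$ has distribution $P$ and the control $u$ does not depend on $\omega$. The associated uncertain optimal control problem is to minimize

$$J(u)=\mathbb E^P[F(x^u(1,\omega),\omega)].\tag{1.2}$$

Phelps, Royset, and Gong [19] replace the expectation by a sample average and prove consistency when the controls take values in a fixed bounded set. They propose to treat unconstrained problems by enlarging that set. They also observe that necessary and sufficient conditions for controllability are lacking for general nonlinear ensembles. These issues are closely linked. Without a bound on the controls, one can often steer every member of a finite sample to its best terminal state. The sample problem then reports the correct value only if nearly the whole ensemble can be steered in the same way. Our aim is to determine when finite samples justify this inference.

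The approximation theory of [19] has been developed further through $\Gamma$-convergence [21], convergence rates [16], and asymptotic analysis [3, 11]. The consistency arguments known to us rely on compactness supplied by a bound or a penalty on the control.

Ensemble controllability has been established for linear systems [9], for the Bloch equations [14], and for other systems with a special Lie algebraic structure [5, 24], largely by polynomial approximation. The number of parameters can be a serious obstacle: real-analytic linear ensembles over an open set in $\mathbb R^d$, $d\ge2$, are never $L_2$-controllable [6]. For nonlinear driftless ensembles, Agrachev, Baryshnikov, and Sarychev [1] give a sufficient condition that requires Lie brackets to span a dense subspace of a function space; see also [2]. They discuss passing to the limit from finite ensembles and set the idea aside, because the controls grow in complexity and nothing constrains the scenarios between the nodes. For copies of one system with different initial states, Cheng, Li, Lin, and Shen [7] show that interpolation need not imply approximation. Such copies are not controllable in our sense, since two copies that start together stay together.

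We obtain three groups of results, all for smooth systems on compact connected manifolds without boundary and with unbounded controls. First, Theorem 5.1 shows that the passage to the limit is valid in probability. It requires that sets of at most $m+1$ scenarios be controllable without the drift, and that no two scenarios of *Lie type* have a *common simple factor* (Definition 2.2). If no scenario is of Lie type, only pairs need to be tested. The dependence on $\omega$ may be merely measurable, and there may be infinitely many parameters. Second, under the same assumptions, Theorem 5.3 shows that the values of the unconstrained sample problems converge to the true value. This value equals the one achievable if $\omega$ were known in advance. Third, the condition on simple factors is automatic on $S^1$ and $S^2$ (Theorem 6.1) and cannot be omitted on $S^3$ (Theorem 6.2).

Our hypotheses force distinct scenarios to have distinct control fields, so uncertainty that enters only through the drift or the initial state is not covered. We do not estimate the size of the controls.

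The proof does not refine a sample. It uses elliptic operators built from the control fields, a device from representation theory [18], acting on the Lie saturate of Jurdjevic and Kupka [12]. The main observation is that controllability of a pair of scenarios allows such operators to separate the two up to finite rank. Anything that couples different scenarios is therefore finite-dimensional.

Section 2 states the assumptions, and section 3 constructs the elliptic operators. Section 4 studies the directions in which scenarios can be moved independently. Section 5 proves controllability and consistency, and section 6 treats the three spheres.

## 2. Formulation of the controllability problem

Let $X$ be a compact connected Riemannian manifold without boundary, of dimension $n\ge1$. Let $\mathcal V$ be the space of smooth vector fields on $X$ with the $C^\infty$ topology. The scenarios form a standard Borel space $\Omega$, and the maps $\omega\mapsto f_j(\omega)=f_j(\cdot,\omega)\in\mathcal V$ are Borel. Controls range over all of $L_\infty([0,1];\mathbb R^m)$.

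**Definition 2.1.** System (1.1) is *controllable in probability* under $P$ if, for all Borel maps $\iota,y:\Omega\to X$ and all $\epsilon>0$, there is a piecewise constant control $u$ with
$$P\{\operatorname{dist}(x^u(1,\omega),y(\omega))>\epsilon\}<\epsilon .$$

Let $G$ be the group of words $g=e^{t_1f_{j_1}}\circ\cdots\circ e^{t_kf_{j_k}}$ with $t_i\in\mathbb R$ and $j_i\ge1$. A word defines a diffeomorphism of $X$ for each scenario, and $g_*$ denotes its action on vector fields. A finite set $S\subset\Omega$ is *controllable* if $G$ acts transitively on $X^S$. By the orbit theorem [23], this holds if and only if the fields $g_*f_j$, $j\ge 1$, span every tangent space of $X^S$. By continuity, words with rational times suffice here. The Lie algebra rank condition for $f_1,\dots,f_m$ on $X^S$ implies controllability, and is equivalent to it for analytic systems.

Let $\mathfrak g$ be the real Lie algebra of maps $\Omega\to\mathcal V$ generated by the fields $g_*f_j$ with rational times. Its dimension is countable. Let $\mathfrak g_\omega$ be the closure of $\{Y(\omega):Y\in\mathfrak g\}$ in $\mathcal V$, and let $\mathfrak g'_\omega$ be the closure of $[\mathfrak g_\omega,\mathfrak g_\omega]$.

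For a fixed scenario, a subspace of $\mathcal V$ is *invariant* if it is closed and preserved by every $g_*$. Differentiation shows that it is then preserved by $\operatorname{ad}Y=[Y,\cdot]$ for $Y\in\mathfrak g_\omega$. In particular, $\mathfrak g_\omega$ is the closed span of the fields $g_*f_j$. A subspace *spans* if its values fill every tangent space of $X$. If $\{\omega\}$ is controllable, the values of an invariant subspace have constant dimension and form a smooth subbundle of $TX$.

The identity $\frac{d}{dt}e^{tf_j}_*Y=-[f_j,e^{tf_j}_*Y]$ has two consequences. A closed ideal of finite codimension in $\mathfrak g_\omega$ is invariant, because the identity is a linear differential equation in the quotient. Also,

$$g_*f_j-f_j\in\mathfrak g'_\omega\qquad(g\in G),\tag{2.1}$$

so $\mathfrak g_\omega'$ has codimension at most $m$.

**Definition 2.2.**

(i) A scenario $\omega$ is of *Lie type* if $\mathfrak g_\omega$ has a closed ideal of finite codimension that does not span. It is *rotational* if $\mathfrak g'_\omega$ does not span.

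(ii) A *simple factor* of $\omega$ is a continuous homomorphism $\rho$ of $\mathfrak g_\omega$ onto a finite-dimensional simple real Lie algebra. Two scenarios have a *common simple factor* if they have simple factors $\rho,\rho'$ onto the same algebra with $\rho(f_j(\omega))=\rho'(f_j(\omega'))$ for $j=1,\dots,m$.

In a scenario of Lie type, some of the state variables, in suitable local coordinates, obey a closed driftless subsystem with a finite-dimensional Lie algebra. In a rotational scenario that algebra can be taken abelian.

**Assumption 1.** *Every set of at most two scenarios is controllable, and so is every set of at most $m+1$ rotational scenarios.*

This holds if all sets of at most $m+1$ scenarios are controllable.

**Assumption 2.** *No two distinct scenarios of Lie type have a common simple factor.*

Corollary 5.2 and Theorem 6.1 give large classes of systems for which Assumption 2 needs no verification. We first record two facts about rotational scenarios.

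**Lemma 2.3.** *Suppose that Assumption 1 holds.*

(i) *There are at most $m$ rotational scenarios.*

(ii) *If $\mathfrak g_\omega$ has a closed ideal that does not span and has solvable quotient, then $\omega$ is rotational.*

*Proof.* (i) Suppose $S$ consists of $m+1$ rotational scenarios. The quotient of a tangent space of $X^S$ by the values of the $\mathfrak g'_\omega$, $\omega\in S$, has dimension at least $m+1$. By (2.1), the fields $g_*f_j$ span at most $m$ dimensions of it. Hence $S$ is not controllable.

(ii) The terms of the closed derived series of $\mathfrak g_\omega$ are invariant ideals, and they eventually fail to span. Let $\mathfrak n$ be the last one that spans. Let $\mathcal D\ne TX$ be the subbundle defined by the next one, and write $\equiv$ for equality modulo sections of $\mathcal D$.

Near any point choose $Z_1,\dots,Z_d\in\mathfrak n$ forming a frame of $TX/\mathcal D$. For $Y\in\mathfrak g_\omega$ write $Y\equiv\sum\eta_iZ_i$. Then
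$$[Z,Y]\equiv\sum_i(Z\eta_i)Z_i\qquad(Z\in\mathfrak n).$$
If $Y\in\mathfrak n$, the left side is $\equiv0$, so the $\eta_i$ are locally constant. Thus the set where an element of $\mathfrak n$ is tangent to $\mathcal D$ is open and closed. It follows that the $Z_i$ form a global frame, in which elements of $\mathfrak n$ have constant coefficients.

For general $Y$ we have $[Z,Y]\in\mathfrak n$, so $Z\eta_i$ is constant. It vanishes at a maximum of $\eta_i$, and hence everywhere. Thus every $\eta_i$ is constant, and $\mathfrak g_\omega'$ is tangent to $\mathcal D$. ∎

## 3. Elliptic operators generated by the controls

In sections 3 and 4 we suppose that Assumption 1 holds, that $\Omega$ is a compact metric space, and that $f_1,\dots,f_m:\Omega\to\mathcal V$ are continuous. The last two conditions are removed in section 5. For spectral arguments, spaces of vector fields are complexified without change of notation.

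### 3.1. Preliminary results from spectral theory

We use standard elliptic theory [22] and the following theorem of Lidskii. A root vector is a generalized eigenvector.

**Proposition 3.1** (see [10, Chapter V, section 6]). *Let $T$ be a Hilbert space operator of Schatten class $p\ge1$ whose numerical range lies in a sector with vertex $0$ and opening at most $\pi/p$. Then the root vectors of $T$ span a dense subspace.*

**Lemma 3.2.** *Let $\Psi,\Psi'$ be classical pseudodifferential operators of order zero on $\mathcal V$. Suppose their principal symbols are scalar, with values in disjoint compact real intervals $I,I'$. Then there are polynomials $q_k$ and continuous operators $K,K'$ of finite rank such that*
$$q_k(\Psi)\to1-K,\qquad q_k(\Psi')\to K'$$
*pointwise on $\mathcal V$. If $I'=\{0\}$, one can take $q_k(0)=0$.*

*Proof.* For $z\notin I$, the operator $\Psi-z$ is elliptic. By the analytic Fredholm theorem and elliptic regularity, the spectrum of $\Psi$ outside $I$ is the same on every Sobolev space and consists of isolated eigenvalues of finite multiplicity. The same applies to $\Psi'$.

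Cover both spectra by the interiors of finitely many disjoint closed discs, the first containing $I$ and the second containing $I'$. By Runge's theorem, there are polynomials $q_k$ tending uniformly to $1$ on the first disc and to $0$ on the others. On each Sobolev space, $q_k(\Psi)$ and $q_k(\Psi')$ converge in norm to the Riesz projections for the first disc. These have finite corank and finite rank, respectively. If $I'=\{0\}$, subtract $q_k(0)$, which tends to zero. ∎

### 3.2. An algebra of operators

For a vector field $Y$, put $h_Y(x,p)=p(Y(x))$ on $T^*X$. The operator $\operatorname{ad}Y$ has scalar principal symbol $\sqrt{-1}\,h_Y$. By compactness, there are $Y_1,\dots,Y_r\in\mathfrak g$ of the form $g_*f_j$ that span $T_xX$ for all $(x,\omega)$. Hence
$$\Delta=-\sum_{i=1}^r(\operatorname{ad}Y_i)^2$$
is elliptic in every scenario.

The $L_2$ adjoint of $\operatorname{ad}Y_i$ differs from $-\operatorname{ad}Y_i$ by a bounded operator. With $|v|_1^2=\sum_i\|[Y_i,v]\|^2$, this gives
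$$\big|\langle\Delta v,v\rangle-|v|_1^2\big|\le C|v|_1\|v\|\le \frac{C}{2\sqrt c}\big(|v|_1^2+c\|v\|^2\big)$$
uniformly in $\omega$. Fix $c$ so large that the numerical range of $c+\Delta$ lies in $\{\operatorname{Re}z\ge1,\ |\arg z|\le\pi/(2n)\}$, and put $R=(c+\Delta)^{-1}$.

Let $\mathcal A$ be the unital complex algebra of operator families $a=(a_\omega)_{\omega\in\Omega}$ generated by $R$ and $\operatorname{ad}\mathfrak g$. Its dimension is countable.

**Lemma 3.3.**

(i) *The family $R$ is obtained from the families $g_*$ by linear combinations with coefficients independent of $\omega$, and by sequential limits that hold pointwise on $\mathcal V$ for every $\omega$. In particular, $\mathcal A$ preserves invariant subspaces.*

(ii) *In each scenario, the root vectors of $R$ contained in an invariant subspace span an $L_2$-dense subspace of it.*

*Proof.* (i) Put
$$T_t=\frac1{2r}\sum_{i=1}^r\Big(e_*^{\sqrt{2rt}\,Y_i}+e_*^{-\sqrt{2rt}\,Y_i}\Big).$$
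Taylor's formula gives $T_tv=v-t\Delta v+O(t^2)$ in $\mathcal V$, uniformly for $v$ in bounded sets.

Fix an integer $s\ge0$. After a change of variables, $\|e_*^{\tau Y_i}v\|_{H^s}^2$ is the integral of a quadratic form in the $s$-jet of $v$, with coefficients smooth in $\tau$. The terms linear in $\tau$ cancel between $\tau$ and $-\tau$. By convexity, $\|T_t\|_{H^s\to H^s}\le1+C_st$ for $t\le1$.

A telescoping sum now gives $T_{t/k}^kv\to e^{-t\Delta}v$ in $\mathcal V$. Finally, $Rv=\int_0^\infty e^{-t(c+\Delta)}v\,dt$. The integrand is continuous and decays exponentially in each norm $\|(c+\Delta)^l\cdot\|$. The integral is therefore a limit in $\mathcal V$ of a fixed sequence of Riemann sums.

(ii) Let $\mathfrak m$ be invariant, with $L_2$ closure $\overline{\mathfrak m}$. The singular values of $R$ are $O(k^{-2/n})$, and its numerical range lies in $|\arg z|\le\pi/(2n)$. Proposition 3.1 applies to $R|_{\overline{\mathfrak m}}$ with $p=n$. Since $R$ is injective, all root vectors belong to nonzero eigenvalues. The Riesz projection for such an eigenvalue has finite rank and, as in Lemma 3.2, is a limit of polynomials in $R$. It therefore maps $\overline{\mathfrak m}$ into $\mathfrak m$. ∎

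The next lemma converts controllability of pairs into a statement about $\mathcal A$.

**Lemma 3.4.** *If $\omega\ne\omega'$, there are $a^k\in\mathcal A$ and operators $K,K'$ of finite rank such that $a^k_\omega\to1-K$ and $a^k_{\omega'}\to K'$ pointwise on $\mathcal V$.*

*Proof.* Extend $Y_1,\dots,Y_r$ to a list $Y_1,\dots,Y_s\in\mathfrak g$ that spans every tangent space of $X^{\{\omega,\omega'\}}$. Define $\mu,\mu':T^*X\to\mathbb R^s$ by
$$\mu=(h_{Y_i(\omega)})_{i\le s},\qquad \mu'=(h_{Y_i(\omega')})_{i\le s}.$$
If $\mu(x,p)=\mu'(x',p')$, then $(p,-p')$ annihilates the tangent space of $X\times X$, so $p=p'=0$.

Put $q_0(\xi)=\sum_{i\le r}\xi_i^2$. The images of $\mu$ and $\mu'$ thus meet $\{q_0=1\}$ in disjoint compact sets, each symmetric about the origin. Choose an even real polynomial $q$ within $1/4$ of $1$ on the first set and within $1/4$ of $0$ on the second. By multiplying its terms by powers of $q_0$, we may make it homogeneous of some degree $2l$.

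With any ordering of the factors, the family
$$\Psi=(-1)^lq(\operatorname{ad}Y_1,\dots,\operatorname{ad}Y_s)R^l\in\mathcal A$$
has order zero. Its principal symbol lies in $[3/4,5/4]$ at $\omega$ and in $[-1/4,1/4]$ at $\omega'$. Apply Lemma 3.2. ∎

The same method bounds the number of simple factors of a scenario. The two polynomial identities used in the proof are classical; see [20].

**Lemma 3.5.** *If $\omega$ is not rotational, the intersection of the kernels of its simple factors has finite codimension in $\mathfrak g_\omega$.*

*Proof.* We first bound the dimension of a simple factor. For $N=n^2+2n+1$, all vector fields satisfy
$$\sum_{\sigma}\operatorname{sgn}(\sigma)\operatorname{ad}Z_{\sigma(1)}\cdots\operatorname{ad}Z_{\sigma(N)}\,Z_0=0.\tag{3.1}$$
It suffices to check this at the origin of a chart for monomial fields, with $Z_1,\dots,Z_N$ distinct. Give a field of degree $k$ the weight $k-1$, so that weights add under brackets. There are $n$ monomial fields of weight $-1$ and $n^2$ of weight $0$. Hence $Z_1,\dots,Z_N$ have total weight at least $1$. The left side of (3.1) has nonnegative weight and vanishes at the origin.

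Identity (3.1) fails in $\mathfrak{sl}_{N+2}$: for the matrix units $Z_i=E_{i+1,i+2}$, exactly one term is nonzero. The complexification of any simple Lie algebra of sufficiently large dimension contains $\mathfrak{sl}_{N+2}$. So all simple factors have dimension at most some $d=d(n)$.

Next we construct an elliptic operator that vanishes on all simple factors. Fix $(x,p)\in T^*X$ with $p\ne0$. Since $\omega$ is not rotational, there are $A,B\in\mathfrak g_\omega$ with $h_{[A,B]}(x,p)\ne0$. Put $\alpha=\operatorname{ad}A$ and $C_i=(\operatorname{ad}B)^{k_i}$, and let
$$D_0=\sum_\sigma\operatorname{sgn}(\sigma)\,\alpha^{\sigma(0)}C_1\alpha^{\sigma(1)}\cdots C_d\,\alpha^{\sigma(d)},$$
where $\sigma$ permutes $\{0,\dots,d\}$. On a space of dimension at most $d$, the powers $1,\alpha,\dots,\alpha^d$ are linearly dependent. Hence $D_0$ maps $\mathfrak g_\omega$ into the kernel of every simple factor.

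Let $\delta_i$ denote the replacement of $C_i$ by $[\alpha,C_i]$. By the Vandermonde formula, $D_0$ is, up to sign, the result of applying the nonzero polynomial
$$\prod_{1\le i\le j\le d}(\delta_i+\dots+\delta_j)$$
to $C_1\cdots C_d$. Thus $D_0$ has order at most $k=\sum k_i$. Up to the factor $\pm(\sqrt{-1})^k$, its symbol of order $k$ is obtained by replacing $C_i$ with $h_B^{k_i}$, and $[\alpha,\cdot]$ with the derivative $\partial$ along the cotangent lift of $A$.

At $(x,p)$ we have $\partial h_B=h_{[A,B]}\ne0$. Polynomials in $h_B$ therefore have arbitrary finite jets with respect to $\partial$ there. By multilinearity, the symbol is nonzero at $(x,p)$ for some choice of $k_1,\dots,k_d$.

By compactness of the cosphere bundle, there are finitely many such operators $D_i$, of orders $l_i\le l$, whose symbols have no common zero with $p\neq0$. The operator
$$\Psi=\sum_i(-1)^{l_i}D_i^2\Delta^{l-l_i}R^l$$
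has order zero and positive principal symbol. It maps $\mathfrak g_\omega$ into the intersection of the kernels. By Lemma 3.2 with $\Psi'=0$, so does $1-K$ for some $K$ of finite rank. ∎

## 4. Independently controllable directions

Fix a distribution $P$. Let $\mathbf X$ and $\mathbf V$ be the spaces of measurable maps from $\Omega$ to $X$ and to $\mathcal V$, with convergence in probability. Both are separable and metrizable. For $x\in\mathbf X$, let $\mathcal R(x)$ be the closure of $Gx$. Note that $y\in\mathcal R(x)$ implies $\mathcal R(y)\subset\mathcal R(x)$.

Let $\widehat G\supset G$ be the group of random diffeomorphisms $\Phi$ such that $\Phi^{\pm1}x\in\mathcal R(x)$ for every $x\in\mathbf X$. Define the Lie saturate
$$\mathfrak S=\{Y\in\mathbf V:e^{tY}\in\widehat G\text{ for all }t\in\mathbb R\}.$$
Continuous dependence of flows and the Trotter formula show that $\mathfrak S$ is a closed linear subspace. It is preserved by $\Phi_*$ for $\Phi\in\widehat G$, and differentiation shows that it is a Lie algebra. It contains $\mathfrak g$, and by Lemma 3.3(i) it is preserved by $\mathcal A$.

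The fields that can be switched off on an arbitrary set of scenarios form the subspace
$$\mathfrak N=\{Y\in\mathfrak S:1_BY\in\mathfrak S\text{ for all Borel }B\subset\Omega\}.$$
It is closed and preserved by $\widehat G$, and hence it is an ideal of $\mathfrak S$. Choose a dense sequence $(Z_k)$ in $\mathfrak N$ and put
$$\mathcal D_\omega(x)=\operatorname{span}\{Z_k(x,\omega):k\ge1\}.$$

**Lemma 4.1.** *Almost surely, $\mathcal D_\omega$ is a smooth involutive subbundle preserved by $G$. Moreover, the following hold.*

(i) *If $x,y\in\mathbf X$ almost surely lie on the same leaf of $\mathcal D_\omega$, then $y\in\mathcal R(x)$.*

(ii) *$\mathfrak N$ consists exactly of the fields in $\mathbf V$ that are almost surely tangent to $\mathcal D_\omega$.*

*Proof.* Each element of $\mathfrak N$ is an almost sure limit of fields $Z_k$, so it is almost surely tangent to $\mathcal D_\omega$. Apply this to $[Z_k,Z_l]$, and to $g_*Z_k$ for words with rational times. By continuity, $\mathcal D_\omega$ is almost surely preserved by all of $G$. It therefore has constant rank and is involutive.

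For (i), enumerate as $w_1,w_2,\dots$ the compositions of flows of the $Z_k$ with rational times. The points $w_lx(\omega)$ are dense in the leaf of $x(\omega)$. Let $B_l$ be the set of scenarios for which $l$ is the first index with $\operatorname{dist}(w_lx,y)<\epsilon$. Replacing each $Z_k$ in $w_l$ by $1_{B_l}Z_k$ gives an element of $\widehat G$ that equals $w_l$ on $B_l$ and the identity elsewhere. A finite product of these elements brings $x$ within $\epsilon$ of $y$ with probability at least $1-\epsilon$.

For (ii), if $Y$ is tangent to $\mathcal D_\omega$, then the flow of $1_BY$ preserves leaves. Hence $1_BY\in\mathfrak S$ by (i). ∎

It remains to study the set
$$\Omega_*=\{\omega:\mathcal D_\omega\ne TX\}.$$
Let $\Gamma_\omega$ be the space of smooth sections of $\mathcal D_\omega$, and put
$$\mathfrak m_\omega=\overline{\mathfrak g_\omega+\Gamma_\omega},\qquad\mathfrak q_\omega=\mathfrak m_\omega/\Gamma_\omega ,$$
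with the closure taken in $\mathcal V$. Both $\mathfrak m_\omega$ and $\Gamma_\omega$ are invariant, so $\mathcal A$ acts on $\mathfrak q_\omega$. We identify $\mathfrak q_\omega$ with a space of sections of $\mathcal D_\omega^\perp$ through the pointwise orthogonal projection $\pi$, which is measurable in $\omega$. By Lemma 4.1(ii), $\pi\mathfrak S\subset\mathfrak S$.

For $\delta>0$, let $e_\delta$ be the Riesz projection of $R$ for the eigenvalues with real part greater than $\delta$. It has finite rank. By Fubini's theorem, we can restrict $\delta$ to a sequence decreasing to zero such that, almost surely, no eigenvalue has real part $\delta$. Runge's theorem provides polynomials converging to the indicator of $\{\operatorname{Re}z>\delta\}$ locally uniformly off the boundary line. Almost surely, $e_\delta$ is the limit of these polynomials in $R$. Hence $e_\delta$ preserves $\mathfrak S$ and acts on $\mathfrak q_\omega$. Define
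$$\tau_{\omega,\delta}(a)=\operatorname{tr}(e_\delta a_\omega\mid\mathfrak q_\omega),\qquad a\in\mathcal A .$$

A *coefficient of $\omega$* is a functional on $\mathcal A$ given by a finite sum $a\mapsto\sum_i\ell_i(a_\omega v_i)$, where $v_i\in\mathfrak q_\omega$ and the $\ell_i$ are continuous linear functionals on $\mathfrak q_\omega$. The next lemma says that no spectral component of $\mathfrak q_\omega$ belongs to one scenario alone.

**Lemma 4.2.** *Let $\Omega_0$ be a Borel set of probability one. For almost every $\omega$ and every $\delta$ in the chosen sequence, $\tau_{\omega,\delta}$ is a finite sum of coefficients of $\omega$, each of which is also a coefficient of some $\omega'\in\Omega_0\cap\Omega_*$ with $\omega'\ne\omega$.*

*Proof.* Fix $\delta$, and write $e=e_\delta$ and $Q_\omega=e\mathfrak q_\omega$. The fields $\pi eY$, $Y\in\mathfrak g$, span the finite-dimensional space $Q_\omega$, which therefore has a measurable basis. These fields belong to the closed space
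$$\mathfrak W=\{W\in\mathfrak S:W(\omega)\in Q_\omega\text{ almost surely}\}.$$
Let $\mathcal B$ be the algebra of measurable families $b_\omega\in\operatorname{End}Q_\omega$ that preserve $\mathfrak W$. It is closed under convergence in probability and contains $eae$ for $a\in\mathcal A$.

For $b\in\mathcal B$ and a Borel set $U\subset\mathbb C$, let $1_U(b)$ be the sum of the Riesz projections for the eigenvalues in $U$. The sets $U$ with $1_U(b)\in\mathcal B$ form a $\sigma$-algebra. By the argument used for $e_\delta$, they include the half-planes $\{\operatorname{Re}z>t\}$ and $\{\operatorname{Im}z>t\}$ for almost every $t$. Hence they include all Borel sets.

Choose a maximal commuting family $\mathcal E$ of idempotents in $\mathcal B$, and a dense sequence $(p_k)$ in $\mathcal E$. Almost surely, the $p_k$ split $Q_\omega$ into finitely many joint eigenspaces. Label these by their eigenvalue sequences $\sigma\in\{0,1\}^{\mathbb N}$, and denote the projections by $p_{\omega,\sigma}$. For a Borel set $C$ of labels, put
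$$p_C=\sum_{\sigma\in C}p_{\omega,\sigma}.$$
Then $p_C\in\mathcal B$, first for cylinder sets and hence for all Borel sets. Every member of $\mathcal E$ is an almost sure limit of some sequence $(p_{k_i})$, so it equals $p_C$ with $C=\{\sigma:\sigma_{k_i}\to1\}$.

For $a\in\mathcal A$, the family
$$\tilde a=\sum_\sigma p_{\omega,\sigma}\,eae\,p_{\omega,\sigma}$$
belongs to $\mathcal B$, as the limit of the corresponding sums over cylinder sets. Each $1_U(\tilde a)$ commutes with all $p_k$, and hence with $\mathcal E$. By maximality,
$$1_U(\tilde a)=p_{C(a,U)}\quad\text{almost surely}\tag{4.1}$$
for some Borel set $C(a,U)$.

Remove a null set from $\Omega_0$ so that all the preceding constructions are valid on it, and so that (4.1) holds for all $a$ in a countable basis of $\mathcal A$ and all rational discs $U$. For $a$ in this basis, $\tilde a$ has a single eigenvalue on the range of $p_{\omega,\sigma}$, and that eigenvalue depends only on $\sigma$. By linearity, there are functionals $\phi_\sigma$ with
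$$\operatorname{tr}(p_{\omega,\sigma}\,ea_\omega e)=(\operatorname{rank}p_{\omega,\sigma})\,\phi_\sigma(a)\qquad(a\in\mathcal A,\ \omega\in\Omega_0).$$
So $\phi_\sigma$ is a coefficient of every scenario in $\Omega_0$ at which $\sigma$ occurs. Such a scenario lies in $\Omega_*$, since its space $Q_\omega$ is nonzero. Summing over $\sigma$ gives $\tau_{\omega,\delta}$. It now suffices to show that, almost surely, every label of $\omega$ also occurs at another scenario.

The set $\Lambda=\{(\omega,\sigma):\omega\in\Omega_0,\ p_{\omega,\sigma}\ne0\}$ is Borel. The labels that occur at two distinct scenarios form an analytic set. By [13, Theorem 21.10], this set is measurable for the finite measure
$$\nu(C)=\mathbb E^P\big[\operatorname{rank}p_C/(1+\dim Q_\omega)\big].$$
If it does not have full measure, its complement contains a Borel set $C$ with $\nu(C)>0$.

For Borel $B\subset\Omega$, the projection of $\Lambda\cap(B\times C)$ to the labels is injective. Its image $C_B$ is therefore Borel [13, Theorem 15.1], and $1_Bp_C=p_{C_B}\in\mathcal B$. Hence, for $W\in\mathfrak W$, the real and imaginary parts of $p_CW$ lie in $\mathfrak N$. They are both tangent and orthogonal to $\mathcal D_\omega$, so they vanish. Since countably many elements of $\mathfrak W$ span $Q_\omega$, we obtain $p_C=0$ almost surely. This contradicts $\nu(C)>0$. ∎

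We now combine this lemma with the separation of pairs.

**Proposition 4.3.** *Let $\Omega_0$ be a Borel set of probability one. Let $\mathfrak j_\omega$ be the intersection of $\mathfrak g'_\omega$ with the kernels of all simple factors that $\omega$ has in common with other scenarios in $\Omega_0\cap\Omega_*$. For almost every $\omega$, if $\mathfrak j_\omega$ spans and has finite codimension in $\mathfrak g_\omega$, then $\mathfrak q_\omega$ is finite-dimensional and $\operatorname{ad}Y$ is nilpotent on $\mathfrak q_\omega$ for all $Y\in\mathfrak j_\omega$.*

*Proof.* Fix $\omega$ satisfying the conclusion of Lemma 4.2. Let $\phi$ be one of the coefficients given there, so that
$$\phi(a)=\sum_i\ell_i(a_\omega v_i)=\sum_i\ell'_i(a_{\omega'}v'_i).$$
Take $a^k$ from Lemma 3.4 and compute the limit of $\phi(aa^kb)$ in both ways. This gives
$$\phi(ab)=\sum_i\ell_i(a_\omega Kb_\omega v_i)+\sum_i\ell_i'(a_{\omega'}K'b_{\omega'}v_i').$$
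Thus the bilinear form $\phi(ab)$ has finite rank, and the left $\mathcal A$-module $\mathcal A/\{b:\phi(\mathcal Ab)=0\}$ is finite-dimensional. Its annihilator is the ideal $\{a:\phi(\mathcal Aa\mathcal A)=0\}$. Let $\mathcal C$ be the finite-dimensional quotient of $\mathcal A$ by this ideal, and let $\mathfrak l$ be the image of $\operatorname{ad}\mathfrak g$ in $\mathcal C$. In $\mathcal C$, the inverse $R$ of $c+\Delta$ is a polynomial in $\Delta$. So $\mathfrak l$ generates $\mathcal C$ as a unital algebra.

The image of $Y\in\mathfrak g$ in $\mathfrak l$ is determined by finitely many of the numbers
$$\phi(a\,(\operatorname{ad}Y)\,b)=\sum_i\ell_i\big(a_\omega[Y(\omega),b_\omega v_i]\big).$$
These depend continuously on $Y(\omega)$. Hence $\mathfrak g\to\mathfrak l$ factors continuously through $\mathfrak g_\omega$, and likewise through $\mathfrak g_{\omega'}$. Every simple quotient of $\mathfrak l$ is therefore a common simple factor of $\omega$ and $\omega'$.

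It follows that $\mathfrak j_\omega$ maps into $[\mathfrak l,\mathfrak l]\cap\operatorname{rad}\mathfrak l$. This ideal acts as zero in every finite-dimensional irreducible representation of $\mathfrak l$ [4, Chapter I, section 5.3]. It thus lies in the Jacobson radical of $\mathcal C$, which is nilpotent.

Let $\mathcal I$ be the ideal of $\mathcal A$ generated by the families $\operatorname{ad}Y$ with $Y\in\mathfrak g$ and $Y(\omega)\in\mathfrak j_\omega$. We have shown that each $\tau_{\omega,\delta}$ vanishes on some power $\mathcal I^k$. For $l\ge k$, elements $a_i\in\mathcal I$, and polynomials $q_i$, we therefore have
$$\tau_{\omega,\delta}\big(a_1q_1(R)a_2\cdots q_{l-1}(R)a_l\big)=0 .$$
Let $T$ be a continuous operator on $\mathfrak q_\omega$ that is a pointwise limit of elements of $\mathcal I$. Passing to the limit in one factor at a time gives $\operatorname{tr}(e_\delta T)^l=0$ for all $l\ge k$. Hence
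$$e_\delta T\text{ is nilpotent on }e_\delta\mathfrak q_\omega.\tag{4.2}$$

Since $\mathfrak j_\omega$ is closed and has finite codimension, the fields $Y(\omega)$, $Y\in\mathfrak g$, that lie in $\mathfrak j_\omega$ are dense in it. Finitely many of them, say $W_i(\omega)$, therefore span $TX$. The family $\Psi=-\sum_i(\operatorname{ad}W_i)^2R$ belongs to $\mathcal I$ and has positive principal symbol at $\omega$. By Lemma 3.2 with $\Psi'=0$, we may take $T=1-K$ in (4.2), where $K$ has finite rank and does not depend on $\delta$. Then $e_\delta K$ is invertible on $e_\delta\mathfrak q_\omega$, so
$$\dim e_\delta\mathfrak q_\omega\le\operatorname{rank}K.$$

The spaces $e_\delta\mathfrak q_\omega$ thus stabilize as $\delta\downarrow0$. All eigenvalues of $R$ have positive real part, so Lemma 3.3(ii), applied to $\mathfrak m_\omega$, shows that their union is $L_2$-dense in $\mathfrak q_\omega$. Hence $\mathfrak q_\omega=e_\delta\mathfrak q_\omega$ for small $\delta$. The last assertion is (4.2) with $T=\operatorname{ad}Y$. ∎

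## 5. Controllability and consistency of the approximation

We return to the measurable setting of section 2.

### 5.1. Controllability in probability

**Theorem 5.1.** *Let $X$ be a compact connected manifold without boundary, and suppose that Assumptions 1–2 hold. Then, for every Borel probability measure $P$ on $\Omega$ and every drift $f_0$, system (1.1) with unbounded controls is controllable in probability.*

*Proof.* By Lusin's theorem, $f_1,\dots,f_m$ are continuous on compact sets of probability arbitrarily close to one. Assumptions 1–2 pass to subsets of $\Omega$, so we may work in the setting of sections 3–4.

We first claim that almost every $\omega\in\Omega_*$ is of Lie type. Apply Proposition 4.3 with $\Omega_0=\Omega$, and suppose that $\omega\in\Omega_*$ satisfies its conclusion but is not of Lie type. Then $\omega$ is not rotational, so $\mathfrak j_\omega$ has finite codimension by Lemma 3.5. Since $\omega$ is not of Lie type, $\mathfrak j_\omega$ spans. Thus $\mathfrak q_\omega$ is finite-dimensional. But then $\mathfrak g_\omega\cap\Gamma_\omega$ is a closed ideal of finite codimension that does not span, a contradiction.

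Now choose $\Omega_0$ of probability one such that every scenario in $\Omega_0\cap\Omega_*$ is of Lie type, and apply Proposition 4.3 again. By Assumption 2, $\mathfrak j_\omega=\mathfrak g'_\omega$ on $\Omega_0\cap\Omega_*$. Suppose that such an $\omega$ satisfies the conclusion of the proposition and is not rotational. Then $\mathfrak g_\omega/(\mathfrak g_\omega\cap\Gamma_\omega)$ is finite-dimensional, and its derived algebra acts nilpotently. By Engel's theorem it is solvable, which contradicts Lemma 2.3(ii).

Up to a null set, $\Omega_*$ is therefore contained in the set $S$ of rotational scenarios. By Lemma 2.3(i) and Assumption 1, $S$ is finite and controllable. Given $x,y\in\mathbf X$, choose $g\in G$ with $gx=y$ on $S$. Almost surely outside $S$, the only leaf of $\mathcal D_\omega$ is $X$. Lemma 4.1(i) gives $y\in\mathcal R(gx)\subset\mathcal R(x)$.

To restore the drift, take $x=e^{f_0}\iota$ and choose a word $g$ with $gx$ close to $y$ in probability. Set $u=0$ on $[0,1-t]$ and execute $g$ during $[1-t,1]$, using controls of order $1/t$. As $t\downarrow0$, the terminal state converges to $gx$ in every scenario. ∎

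The following special case involves only rank conditions.

**Corollary 5.2.** *Suppose that every set of at most two scenarios is controllable. Suppose also that, for every scenario and every $k$, the diagonal action of $G$ on $X^k$ has an open orbit. Then (1.1) is controllable in probability under every $P$.*

*Proof.* A closed ideal of codimension $d$ that does not span would bound the dimension of every orbit in $X^k$ by $d+k(n-1)$. This is less than $kn$ when $k>d$. So no scenario is of Lie type, and Assumptions 1–2 hold. ∎

The second hypothesis holds, for example, if $\mathfrak g_\omega$ contains all vector fields, all divergence-free fields with $n\ge2$, or all Hamiltonian fields of a symplectic form.

### 5.2. Consistency without a bound on the controls

Let $F(x,\omega)$ be continuous in $x$ and Borel in $\omega$, with $\max_x|F(x,\cdot)|$ integrable. For an independent $P$-distributed sample, put
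$$J^M(u)=\frac1M\sum_{i=1}^MF(x^u(1,\omega_i),\omega_i).$$

**Theorem 5.3.** *Under the hypotheses of Theorem 5.1 and these conditions on $F$,*
$$\lim_{M\to\infty}\inf_uJ^M(u)=\inf_uJ(u)=\mathbb E^P\Big[\min_{x\in X}F(x,\omega)\Big]\quad\text{almost surely}.$$
*Moreover, there are deterministic $\beta_M\to\infty$ such that any measurable minimizers $u_M$ of $J^M$ over $\|u\|_\infty\le\beta_M$ satisfy $J(u_M)\to\inf J$ in mean.*

*Proof.* Put $F_*(\omega)=\min_xF(x,\omega)$. Clearly $J\ge\mathbb E^PF_*$. Using a countable dense subset of $X$, choose a Borel map $y$ with $F(y(\omega),\omega)\le F_*(\omega)+\epsilon$. Theorem 5.1 and dominated convergence give $\inf J\le\mathbb E^PF_*+\epsilon$. The same argument for the empirical distribution gives $\inf J^M=M^{-1}\sum_iF_*(\omega_i)$. The first assertion follows from the strong law of large numbers.

The ball $\|u\|_\infty\le\beta$ is compact and metrizable in the weak-star topology. Since (1.1) is affine in the control, the terminal state is continuous on this ball. The law of large numbers in the separable Banach space of continuous functions on the ball gives
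$$\epsilon_M(\beta):=\mathbb E\sup_{\|u\|_\infty\le\beta}|J^M(u)-J(u)|\to0.$$
Choose $\beta_M\to\infty$ slowly enough that $\epsilon_M(\beta_M)\to0$. Then
$$\mathbb EJ(u_M)\le\inf_{\|u\|_\infty\le\beta_M}J(u)+2\epsilon_M(\beta_M)\to\inf J .$$
Since $J(u_M)\ge\inf J$, the result follows. ∎

## 6. Examples

We show that Assumption 2 is automatic on $S^1$ and $S^2$, the state spaces of phase oscillators and of the Bloch equations, and that it cannot be omitted on $S^3$.

### 6.1. The circle and the two-sphere

**Theorem 6.1.**

(i) *If $X=S^1$ and every set of at most $m+1$ scenarios is controllable, then (1.1) is controllable in probability under every $P$.*

(ii) *If $X=S^2$ and every set of at most two scenarios is controllable, then (1.1) is controllable in probability under every $P$. When $f_0=0$, the converse also holds.*

*Proof.* Neither $TS^1$ nor $TS^2$ has a nonzero proper subbundle. So in a scenario of Lie type, $\mathfrak g_\omega$ is finite-dimensional and all its nonzero ideals span.

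(i) By Lie's classification in dimension one, a transitive finite-dimensional algebra with a simple factor is $\mathfrak{sl}_2(\mathbb R)$. If two scenarios had this factor in common, their joint Lie algebra would be a single copy of $\mathfrak{sl}_2(\mathbb R)$. All its two-dimensional subalgebras are conjugate, so some points $x,x'$ would have the same isotropy algebra in the two scenarios. The orbit of $(x,x')$ would be one-dimensional, contrary to controllability. Theorem 5.1 therefore applies.

(ii) A field that commutes with a spanning family vanishes either everywhere or nowhere. On $S^2$ it must vanish everywhere. In a scenario of Lie type, every nonzero ideal of $\mathfrak g_\omega$ thus has trivial centralizer, so $\mathfrak g_\omega$ is simple. In particular, no scenario is rotational.

A common simple factor of two such scenarios would give a transitive action of a connected simple Lie group on $S^2\times S^2$, locally faithful on the first sphere. Since $S^2\times S^2$ is compact and simply connected, some compact subgroup would be transitive [17]. But a compact group acting locally faithfully on a surface preserves a metric and has dimension at most three. So Assumptions 1–2 hold.

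For the converse, take $P$ uniform on a set $S$ of one or two scenarios. Then every orbit in $X^S$ is dense. The set where the orbit dimension is maximal is open and invariant, so it is all of $X^S$, and the orbits form a foliation. For one scenario its dimension must be two, which gives controllability.

For two scenarios, the tangent bundle of the foliation projects onto that of the first sphere. It therefore meets the tangent bundle of $\{x\}\times S^2$ in a subbundle, whose rank is zero or two. If the rank were zero, the foliation would be complementary to the compact fibers. Each leaf would then cover the first sphere, so it would be a compact graph and not dense. Hence the rank is two, and $S$ is controllable. ∎

The number $m+1$ in (i) cannot be reduced. Take $\dot x=\sum_{j=1}^mu_j\omega^{j-1}$ on $\mathbb R/\mathbb Z$, with $\omega$ uniform on $[0,1]$ and $\iota=0$. Any $m$ scenarios are controllable by the Vandermonde formula. However, the $m$th differences in $\omega$ of every terminal state vanish modulo $1$. This property passes to limits in probability and fails for the target $\omega^m$.

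### 6.2. An inconsistent problem on the three-sphere

Identify $S^3$ with the unit quaternions and $\mathbb R^3$ with the span of $\mathbf i,\mathbf j,\mathbf k$. Let $\gamma_1,\gamma_2,\gamma_3\in SO(3)$ be the rotations through the angle $\arccos(-3/5)$ about the coordinate axes. Lubotzky, Phillips, and Sarnak [15] show that these rotations freely generate a free group, and that the operator
$$(\mathcal Th)(z)=\frac16\sum_{l=1}^3\big(h(\gamma_lz)+h(\gamma_l^{-1}z)\big)$$
has norm $\sqrt5/3$ on the functions of mean zero in $L_2(S^2)$. The same bound holds in $L_2(SO(3))$, because every irreducible representation of $SO(3)$ occurs in $L_2(S^2)$.

Let $\Omega=SO(3)\times\{1,2,3\}$ with the uniform distribution. For $\omega=(v,l)$, consider
$$\dot x=A(v,u)\,x-x\,A(\gamma_lv,u),\qquad x(0)=1,\tag{6.1}$$
where
$$A(v,u)=u_1\mathbf i+u_2\mathbf j+u_3v(\mathbf i)+u_4v(\mathbf j),\qquad F(x)=|x+1|^2 .$$
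This system is bilinear and driftless, and it depends polynomially on $v$. The construction uses a phenomenon from measurable combinatorics [8]: a graph can be a forest although a spectral gap prevents any measurable two-coloring, even an approximate one.

**Theorem 6.2.** *For system (6.1), every finite set of scenarios is controllable, and $\min_uJ^M(u)=0$ for every sample. Nevertheless,*
$$\inf_uJ(u)\ge2-\frac{2\sqrt5}3>\frac12 .$$

*Proof.* Let $a(v)\in S^3$ be the value at time one of the solution of $\dot a=A(v,u)a$, $a(0)=1$. In scenario $(v,l)$, the time-one map of (6.1) is
$$x\mapsto a(v)\,x\,a(\gamma_lv)^{-1}.$$

We claim that $a$ can be prescribed arbitrarily on any finite set $V\subset SO(3)$. Consider the Lie algebra of maps $V\to\mathbb R^3$ generated by $\mathbf i,\mathbf j,v(\mathbf i),v(\mathbf j)$. It contains the constants, whose adjoint operators generate all $3\times3$ matrices. It therefore has the form $\mathcal F\otimes\mathbb R^3$ for a space $\mathcal F$ of real functions on $V$. Since $[h\mathbf i,h'\mathbf j]=2hh'\mathbf k$, the space $\mathcal F$ is an algebra. It contains $1$ and the entries of the first two columns of $v$, which separate points. Hence $\mathcal F=\mathbb R^V$, and the rank condition on $(S^3)^V$ proves the claim.

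Regard a scenario $(v,l)$ as an edge joining $v$ to $\gamma_lv$. The free group acts freely on $SO(3)$ by left multiplication, so any finite set of scenarios is a forest. Prescribe initial and terminal states for its edges. After choosing $a$ at one vertex of each tree, we can solve for $a$ at the other vertices one edge at a time. By the claim, one control realizes all these values. Thus every finite set is controllable, and steering a sample to $-1$ gives $J^M=0$.

On the other hand, every control produces a function $a:SO(3)\to\mathbb R^4$ with $L_2$ norm one. Since $\mathcal T$ is self-adjoint and fixes constants,
$$J(u)=\frac13\sum_{l=1}^3\int_{SO(3)}|a(v)+a(\gamma_lv)|^2\,dv=2+2\langle\mathcal Ta,a\rangle\ge2-\frac{2\sqrt5}3 .\qquad∎$$

In this example each scenario has Lie algebra $\mathfrak{su}(2)\oplus\mathfrak{su}(2)$, and adjacent edges have one summand in common. Theorem 5.1 shows that, on a compact manifold, such sharing must be present whenever all finite samples are controllable and the ensemble is not controllable in probability. Which patterns of sharing actually obstruct controllability, and what happens on noncompact state spaces, remain open.

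## References

[1] A. Agrachev, Yu. Baryshnikov, and A. Sarychev, *Ensemble controllability by Lie algebraic methods*, ESAIM Control Optim. Calc. Var., 22 (2016), pp. 921–938.

[2] A. Agrachev and A. Sarychev, *Control on the manifolds of mappings with a view to the deep learning*, J. Dyn. Control Syst., 28 (2022), pp. 989–1008.

[3] M. S. Aronna, J. M. Machado, and O. Sierra Fonseca, *Asymptotic analysis of sample average approximations for optimal control problems with uncertain dynamics*, arXiv:2611.21831, 2026.

[4] N. Bourbaki, *Lie Groups and Lie Algebras, Chapters 1–3*, Springer, Berlin, 1989.

[5] X. Chen, *Structure theory for ensemble controllability, observability, and duality*, Math. Control Signals Systems, 31 (2019).

[6] X. Chen, *Controllability issues of linear ensemble systems over multi-dimensional parameterization spaces*, arXiv:2003.04529, 2020.

[7] J. Cheng, Q. Li, T. Lin, and Z. Shen, *Interpolation, approximation and controllability of deep neural networks*, arXiv:2309.06015, 2023.

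[8] C. T. Conley and A. S. Kechris, *Measurable chromatic and independence numbers for ergodic graphs and group actions*, Groups Geom. Dyn., 7 (2013), pp. 127–180.

[9] G. Dirr and M. Schönlein, *Uniform and $L^q$-ensemble reachability of parameter-dependent linear systems*, arXiv:1810.09117, 2018.

[10] I. C. Gohberg and M. G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*, AMS, Providence, RI, 1969.

[11] A. Javeed and J. Milz, *Statistical inference for scenario-based dynamic optimization under uncertainty*, arXiv:2607.14965, 2026.

[12] V. Jurdjevic, *Geometric Control Theory*, Cambridge University Press, Cambridge, 1997.

[13] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[14] J.-S. Li and N. Khaneja, *Ensemble control of Bloch equations*, IEEE Trans. Automat. Control, 54 (2009), pp. 528–536.

[15] A. Lubotzky, R. Phillips, and P. Sarnak, *Hecke operators and distributing points on the sphere, I and II*, Comm. Pure Appl. Math., 39 (1986), pp. S149–S186, and 40 (1987), pp. 401–420.

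[16] O. Melnikov and J. Milz, *Convergence rates for ensemble-based solutions to optimal control of uncertain dynamical systems*, arXiv:2407.18182, revised 2026.

[17] D. Montgomery, *Simply connected homogeneous spaces*, Proc. Amer. Math. Soc., 1 (1950), pp. 467–469.

[18] E. Nelson and W. F. Stinespring, *Representation of elliptic operators in an enveloping algebra*, Amer. J. Math., 81 (1959), pp. 547–560.

[19] C. Phelps, J. O. Royset, and Q. Gong, *Optimal control of uncertain systems using sample average approximations*, SIAM J. Control Optim., 54 (2016), pp. 1–29.

[20] Yu. P. Razmyslov, *Identities of Algebras and Their Representations*, AMS, Providence, RI, 1994.

[21] A. Scagliotti, *Optimal control of ensembles of dynamical systems*, ESAIM Control Optim. Calc. Var., 29 (2023), 22.

[22] M. A. Shubin, *Pseudodifferential Operators and Spectral Theory*, 2nd ed., Springer, Berlin, 2001.

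[23] H. J. Sussmann, *Orbits of families of vector fields and integrability of distributions*, Trans. Amer. Math. Soc., 180 (1973), pp. 171–188.

[24] W. Zhang and J.-S. Li, *Ensemble control on Lie groups*, SIAM J. Control Optim., 59 (2021).
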